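# A Complexity Classification of Temporal Bin Packing with and without Fire-Ups for Fixed Job Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

The temporal bin packing problem with fire-ups (TBPP-FU) assigns $n$ interval jobs to identical servers and minimizes a weighted sum of the numbers of servers and switch-on operations. We classify this problem for every fixed catalogue, that is, every finite, downward closed list of combinations of job types that a server can run simultaneously. Call a catalogue *tame* if it consists of cardinality limits on disjoint blocks of types, with either a single block or all limits at least two. We prove that tameness is equivalent to each of three properties: a closed-form LP bound is always exact, servers and fire-ups can always be minimized simultaneously, and temporal decomposition is always valid. Tame catalogues admit an exact polynomial-time algorithm. For every other catalogue, every fixed positive fire-up weight and every $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard. We also classify the problem without fire-ups, and thus identify the catalogues for which fire-ups alone cause the hardness.

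*Keywords:* Cutting and Packing, Temporal Bin Packing Problem, Fire-Ups, Computational Complexity, Min-Max Theorem, Decomposition

## 1. Introduction

The energy used by a data center depends on how its jobs are placed on servers. In the *temporal bin packing problem (TBPP)*, see [5], each job occupies part of a server during a given time interval, and the number of servers is minimized. Aydin, Muter and Birbil [2] added a cost for each *fire-up*, meaning a change of a server from idle to busy. The resulting problem is known as the *TBPP-FU*.

Martinovic and Strasdat [9] asked how far the two problems differ in theory. They gave an instance on which the two objectives conflict, so that the parts before and after a temporal gap cannot be optimized separately. They also strengthened an LP relaxation and solved it by a simple recursion. Later they showed that several standard heuristics can be arbitrarily bad [10]. These results leave open when such LP bounds are exact, when decomposition is valid, and whether any efficient algorithm has a useful guarantee.

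We answer these questions for jobs drawn from a fixed catalogue of types, such as the virtual machines offered by a cloud provider. The types may differ in several resources and may be subject to incompatibilities. Ordinary bin packing is polynomial for every fixed catalogue, so any hardness must come from the time dimension. Our main results are the following:

- For tame catalogues we prove a min-max formula. A schedule minimizing both objectives can be found in polynomial time. ($\rightarrow$ Sect. 3)
- For all other catalogues and any fixed positive fire-up weight, the TBPP-FU is NP-hard to approximate within $n^{1-\varepsilon}$. The TBPP is polynomial for arbitrary cardinality limits on disjoint blocks of types, and NP-hard otherwise. ($\rightarrow$ Sect. 4)
- For every catalogue that is not tame, one additional server can reduce the number of fire-ups from $\Omega(n)$ to at most five, and temporal decomposition fails. ($\rightarrow$ Sect. 5)

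The closest algorithmic work is on balanced colorings of intervals [1, 4]. It yields the single-block case of Lemma 8, and we borrow de Werra's idea of recoloring two classes at a time. Hardness results for the TBPP and its load balancing version appear in [3, 7]. In particular, [7] excludes an asymptotic approximation scheme unless P = NP, using an unbounded number of sizes. Our contribution on this side is a reduction that works for every hard catalogue. It encodes permutations by intervals as in [6]. Kolen and Kroon [8] studied the complexity of a different model with job classes, in which machines run one job at a time and fire-ups play no role.

## 2. Preliminaries and Main Results

We write $[k]=\{1,\dots,k\}$ and $\xi^+=\max\{\xi,0\}$. The job types are $1,\dots,d$, and $u_a$ is the unit vector of type $a$. The *type vector* $x\in\mathbb Z_+^d$ of a set of jobs counts its members of each type, and $|x|:=\sum_a x_a$.

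**Definition 1.** *A catalogue is a finite set $\mathcal P\subset\mathbb Z_+^d$ of patterns that contains all unit vectors and is downward closed. An instance consists of $n$ jobs, each with a type and an activity interval $[s_i,e_i)$. A schedule assigns every job to one server so that, at all times, the type vector of the active jobs on each server belongs to $\mathcal P$.*

The catalogue is fixed and is not part of the input. The usual model with capacity $C$ and sizes $0<c_1,\dots,c_d\le C$ corresponds to $\mathcal P=\{x\in\mathbb Z_+^d \mid \sum_a c_ax_a\le C\}$.

Only the order of the interval endpoints matters, so we divide time into *slots* $t=1,2,\dots$, of which fewer than $2n$ are needed. A server is *busy* in a slot if it carries an active job, and *idle* otherwise. All servers are idle in slot $0$. A *fire-up* occurs whenever a server is busy in slot $t$ and idle in slot $t-1$. As in [2, 9], no fire-up arises if a job starts exactly when another job on the same server ends.

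If a schedule has $z$ servers and $f$ fire-ups, its cost is $z$ in the TBPP and $z+\gamma f$ in the TBPP-FU, where $\gamma>0$. The minimum of the latter is denoted by $\mathrm{OPT}_\gamma$.

Let $N_t$ be the number of jobs active in slot $t$, and let $\ell_t\le N_t$ be the least number of servers needed for these jobs alone. Adapting the recursion of [9, Theorem 10], we put $Y_0:=0$ and

$$Y_t:=\min\{N_t,\max\{Y_{t-1},\ell_t\}\},\qquad \Phi:=\sum_t (Y_t-Y_{t-1})^+,\qquad L:=\max_t\ell_t. \tag{1}$$

**Definition 2.** *$\mathcal P$ is a quota catalogue if there are a partition of the types into blocks $B_1,\dots,B_m$ and integer quotas $g_1,\dots,g_m\ge1$ with*

$$\mathcal P=\Big\{x\in\mathbb Z_+^d \;\Big|\; \sum_{a\in B_j}x_a\le g_j \text{ for all } j\in[m]\Big\}.$$

*It is tame if, in addition, $m=1$ or $g_j\ge2$ for all $j$.*

**Definition 3.** *Let $E_1\oplus E_2$ consist of the instance $E_1$, an empty slot, and the instance $E_2$. A catalogue admits temporal decomposition if, for all $E_1$, $E_2$ and $\gamma>0$, some optimal schedules of $E_1$ and $E_2$ can be combined on shared servers into an optimal schedule of $E_1\oplus E_2$.*

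We can now state the two classifications.

**Theorem 1.** *For every catalogue $\mathcal P$, the following are equivalent:*

*(i) $\mathcal P$ is tame.*

*(ii) $\mathrm{OPT}_\gamma=L+\gamma\Phi$ holds for every instance and every $\gamma>0$.*

*(iii) Every instance has a schedule that minimizes both $z$ and $f$.*

*(iv) $\mathcal P$ admits temporal decomposition.*

*If these conditions hold, the TBPP-FU is solvable in polynomial time. Otherwise, for all fixed $\gamma,\varepsilon>0$, it is NP-hard to approximate within a factor $n^{1-\varepsilon}$.*

**Theorem 2.** *The TBPP is solvable in polynomial time for every quota catalogue and is NP-hard for every other catalogue.*

**Example 1.** Suppose there are two types, and a server can run two jobs of each type at the same time. Then both problems are polynomial. If one of the two quotas is lowered to one, the TBPP stays polynomial, while the TBPP-FU becomes hard to approximate within $n^{1-\varepsilon}$.

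For a single resource, the criterion is particularly simple.

**Corollary 3.** *Fix a capacity $C$ and a finite set of sizes, with minimum $c_{\min}$ and maximum $c_{\max}$. If $\lfloor C/c_{\min}\rfloor=\lfloor C/c_{\max}\rfloor$, the catalogue is tame. Otherwise it is not a quota catalogue, and both hardness results apply.*

*Proof.* If both numbers equal $g$, then $\mathcal P=\{x \mid |x|\le g\}$. Conversely, let $\mathcal P$ be a quota catalogue and $g:=\sum_jg_j$. Some $g$ jobs fit on a server, so $g$ jobs of size $c_{\min}$ fit. These belong to one block, which forces $m=1$. Hence $\lfloor C/c_a\rfloor=g$ for every type $a$. □

We first show that (1) gives lower bounds for every catalogue. For $k\ge1$, a *$k$-run* is a maximal interval of slots with $N_t\ge k$. It is *essential* if it contains a slot with $\ell_t\ge k$.

**Lemma 4.** *$\Phi$ is the number of essential $k$-runs, summed over $k\ge1$. Every real sequence with $X_0=0$ and $\ell_t\le X_t\le N_t$ satisfies $\sum_t(X_t-X_{t-1})^+\ge\Phi$. In particular, every schedule has $z\ge L$ and $f\ge\Phi$.*

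*Proof.* With $X_t^k:=\min\{1,(X_t-k+1)^+\}$, we have

$$\sum_t(X_t-X_{t-1})^+=\sum_{k\ge1}\sum_t(X^k_t-X^k_{t-1})^+ .$$

The sequence $X^k$ is zero just before an essential $k$-run and reaches one inside it. Thus each such run contributes at least one.

By (1), $Y_t\ge k$ holds if and only if $N_t\ge k$ and at least one of $Y_{t-1}\ge k$ and $\ell_t\ge k$ holds. So $Y_t\ge k$ holds exactly in the essential $k$-runs, from the first slot with $\ell_t\ge k$ onward. For $X=Y$, the sum therefore equals the number of essential runs. The last assertion follows by letting $X_t$ be the number of busy servers. □

**Remark 5.** Consider model M1 with the improvement (R0) from [9], and add the valid inequalities $\ell_t\le\sum_k y_{tk}\le N_t$. Summing Constraints (4) and (5) of that model over the servers and applying Lemma 4 shows that the LP value is at least $L+\gamma\Phi$. In the tame case of Corollary 3, this LP value is therefore the integer optimum.

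## 3. An Exact Method for Tame Catalogues

A *lane* is a possibly empty set of pairwise non-overlapping jobs. If at most $q$ jobs of a family are active at any time, the usual greedy algorithm splits the family into $q$ lanes. For a quota catalogue, let $N_t^j$ count the active jobs of block $j$, so that $\ell_t=\max_j\lceil N_t^j/g_j\rceil$.

**Lemma 6.** *For a quota catalogue, a schedule with $L$ servers can be found in polynomial time.*

*Proof.* Split the jobs of block $j$ into $Lg_j$ lanes and give $g_j$ of these lanes to each server. □

The difficulty is to keep the servers busy as well. We begin with two servers.

**Lemma 7.** *Let $\mathcal P$ be tame. Suppose that $\ell_t\le2$ for all $t$ and $N_t\ge2$ for $t=1,\dots,\theta$. Then a schedule on two servers that are both busy in slots $1,\dots,\theta$ can be found in polynomial time.*

*Proof.* Call a slot $t\in[\theta]$ *light* if $N_t^j\le g_j$ for all $j$. In the other slots of $[\theta]$, every schedule on two servers keeps both busy. If there is no light slot, Lemma 6 thus suffices. Otherwise some two jobs fit on one server, and tameness implies that all quotas are at least two.

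Split each block $j$ into $2g_j$ lanes. A *partial solution up to $q$* is a schedule on two servers for the jobs starting in slots $1,\dots,q$, with both servers busy in these slots. For $q=0$ it is the empty assignment.

A partial solution up to $q$ can be extended as follows. Call a lane *old* if it has a job active in slot $q$, and *new* otherwise. Give each old lane to the server of that job. Distribute the new lanes in any way that leaves each server with $g_j$ lanes of each block $j$. Finally, put every job starting after slot $q$ on the server of its lane. The result is feasible, because after slot $q$ every active job is on the server of its lane.

We prove the following claim by induction over the light slots.

*For every light slot $p$ and any two jobs active in $p$, there is a partial solution up to $p$ that places these jobs on different servers.*

Let $\Lambda\ne\Lambda'$ be the lanes of the two jobs. Let $q$ be the preceding light slot, or $q=0$ if there is none. It suffices to find a partial solution up to $q$ with an extension that separates $\Lambda$ and $\Lambda'$. Both servers are then busy in slot $p$, and they are automatically busy between $q$ and $p$. There are two cases.

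- **Both lanes are old.** By induction, we can separate their jobs in slot $q$.
- **One lane, say $\Lambda'$, is new.** Let $j$ be its block. We choose a partial solution up to $q$ in which each server has at most $g_j-1$ old lanes of block $j$. If $q=0$ or $N_q^j<g_j$, any partial solution will do. Otherwise $N_q^j=g_j\ge2$, and we use the induction hypothesis to separate two jobs of block $j$ in slot $q$. If $\Lambda$ is new, give it to any server with room in its block. The server not holding $\Lambda$ still has room for $\Lambda'$.

This proves the claim. Extending a partial solution up to the last light slot gives the required schedule. Each inductive step invokes the claim for at most one pair of jobs, so the construction is polynomial. □

A *steady $k$-schedule* uses exactly $k$ servers, all of which are busy in every slot $t\ge1$ of the instance. It has exactly $k$ fire-ups.

**Lemma 8.** *Let $\mathcal P$ be tame and $\ell_t\le k\le N_t$ for all $t$. Then a steady $k$-schedule can be found in polynomial time.*

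*Proof.* Start with any schedule on $k$ available servers, obtained from Lemma 6. Let $\theta$ be the first slot in which some server $U$ is idle. Since $N_\theta\ge k$, another server $V$ carries at least two jobs in that slot. Together, $U$ and $V$ carry at least two jobs in each of the slots $1,\dots,\theta$.

Reassign the jobs of $U$ and $V$ by Lemma 7. All servers remain busy before $\theta$, and one server fewer is idle in slot $\theta$. The process ends after at most $k$ such steps per slot. □

To handle a varying number of busy servers, we cut the time horizon at suitable places. The parts may share jobs, but they can still be solved independently.

**Theorem 9.** *For a tame catalogue, a schedule with $L$ servers and $\Phi$ fire-ups can be found in polynomial time.*

*Proof.* Let $\widehat Y_t$ be the number of values $k$ for which slot $t$ lies in an essential $k$-run, and put $\widehat Y_0:=0$. Every essential $(k+1)$-run lies in an essential $k$-run. Hence $\widehat Y_t\ge k$ if and only if $t$ lies in an essential $k$-run. With Lemma 4, this gives

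$$\ell_t\le\widehat Y_t\le\min\{N_t,L\},\qquad \sum_t(\widehat Y_t-\widehat Y_{t-1})^+=\Phi. \tag{2}$$

Suppose that $\widehat Y_t\neq\widehat Y_{t+1}$, and let $k$ be the smaller value. The slot with value $k$ has exactly $k$ active jobs, since otherwise it would belong to the essential $(k+1)$-run of its neighbor. Consequently,

$$\text{at most }\min\{\widehat Y_t,\widehat Y_{t+1}\}\text{ jobs are active in both } t \text{ and } t+1. \tag{3}$$

Cut the horizon into maximal pieces on which $\widehat Y$ is constant. Pieces with value zero contain no jobs. For a piece with value $k\ge1$, restrict all jobs to the piece and add an auxiliary slot on its left. Prolong into this slot the jobs shared with the preceding piece. By (3) there are at most $k$ of them, and we add one-slot dummy jobs until there are exactly $k$. Proceed symmetrically on the right.

By (2), Lemma 8 applies to this enlarged piece. In a steady $k$-schedule, the $k$ jobs of an auxiliary slot occupy different servers. Deleting the auxiliary slots thus leaves a steady $k$-schedule of the piece in which the entering jobs lie on different servers, and so do the leaving jobs.

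We join these schedules from left to right, using a pool of $L$ servers. Let consecutive pieces have values $k'$ and $k$. Their common jobs define a one-to-one correspondence between some of their servers. Extend it to a correspondence between $\min\{k,k'\}$ servers, and identify the paired servers. If $k>k'$, take the other $k-k'$ servers from the idle ones in the pool.

Every job now stays on one server, and the transition causes $(k-k')^+$ fire-ups. By (2), the total is $\Phi$. □

## 4. Hardness of the Remaining Catalogues

### 4.1. A local obstruction

We first show that a catalogue without quota structure can distinguish whether certain jobs share a server.

Let $g:=\max\{|x| \mid x\in\mathcal P\}$. Call $v\in\mathcal P$ *rigid* if $|v|=g$ and $v$ is a vertex of $\operatorname{conv}\mathcal P$. Rigid patterns exist, because $|x|=g$ defines a nonempty face. If $k$ patterns sum to $kv$ for a rigid $v$, all of them equal $v$.

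Write a rigid pattern as $v=u_{a_1}+\dots+u_{a_g}$. For a position $i\in[g]$, let

$$R_i:=\{b \mid v-u_{a_i}+u_b\in\mathcal P\}$$

be the set of types that can replace $a_i$. Note that $a_i\in R_i$. For $S\subseteq[g]$, put

$$r(S):=\sum_{i\in S}u_{a_i},\qquad Q(S):=\Big\{\sum_{i\in S'}u_{b_i}\;\Big|\;S'\subseteq S,\ b_i\in R_i\Big\}.$$

**Lemma 10.** *If $\mathcal P$ is not a quota catalogue, there are a rigid pattern $v$ and a set $S\subseteq[g]$ with $|S|\ge2$ for which one of the following holds.*

*(A) There are types $b_i$, $i\in S$, such that $v+\sum_{i\in S'}(u_{b_i}-u_{a_i})$ belongs to $\mathcal P$ for every $S'\subsetneq S$, but not for $S'=S$.*

*(B) There is $y\in\mathbb Z_+^d\setminus Q(S)$ with $v-r(S)+y\in\mathcal P$. Moreover, for all $S'\subsetneq S$ and $y'\in\mathbb Z_+^d$, the relation $v-r(S')+y'\in\mathcal P$ implies $y'\in Q(S')$.*

*Proof.* Suppose first that $Q([g])\not\subseteq\mathcal P$ for some rigid $v$. As $\mathcal P$ is downward closed, there are $b_i\in R_i$, $i\in[g]$, with $\sum_iu_{b_i}\notin\mathcal P$. Choose an inclusion-minimal $S$ with $v+\sum_{i\in S}(u_{b_i}-u_{a_i})\notin\mathcal P$. The definition of $R_i$ gives $|S|\ge2$, so (A) holds.

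Suppose next that $\mathcal P\not\subseteq Q([g])$ for some rigid $v$. Choose an inclusion-minimal $S$ for which some $y\in\mathbb Z_+^d\setminus Q(S)$ satisfies $v-r(S)+y\in\mathcal P$. Such a set exists, since $[g]$ has this property. We have $|y|\le|S|$ by the definition of $g$, so $|S|\le1$ would imply $y\in Q(S)$. Hence (B) holds.

It remains to show that $\mathcal P$ is a quota catalogue if $\mathcal P=Q([g])$ for every rigid pattern. Fix one such pattern. Assume that two of its sets $R_i,R_j$ intersect and differ, say $b\in R_i\cap R_j$ and $c\in R_i\setminus R_j$.

Give the types distinct positive weights, with $b$ the heaviest, and let $a'_p$ be the heaviest type in $R_p$. Then $v':=\sum_pu_{a'_p}$ is the unique heaviest element of $\mathcal P=Q([g])$, so it is rigid. Its replacement sets satisfy $R'_p\supseteq R_p$ for all $p$. Since $a'_i=a'_j=b$, we also have $c\in R'_i=R'_j$. Thus $c$ lies in more of the sets $R'_p$ than of the sets $R_p$. By assumption, however, both counts equal $\max\{x_c \mid x\in\mathcal P\}$, a contradiction.

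The sets $R_i$ are therefore pairwise equal or disjoint. They cover all types, because $\mathcal P$ contains all unit vectors. So $\mathcal P=Q([g])$ is a quota catalogue whose blocks are the distinct sets $R_i$ and whose quotas are their multiplicities. □

**Example 2.** For $C=5$ and sizes $2,3$, let $v$ consist of two small jobs. Either can be replaced by a large job, but not both, which is case (A). For $C=2$ and sizes $1,2$, a large job can replace two small jobs only if they share a server, which is case (B).

### 4.2. Checking a prescribed assignment

In this subsection, $\mathcal P$ is not a quota catalogue, $v$ and $S$ are taken from Lemma 10, and schedules use at most $k\ge2$ servers. We describe instances slot by slot. Jobs continue unless stated otherwise.

There are $kg$ lanes $(p,i)\in[k]\times[g]$, and lane $(p,i)$ has type $a_i$. In a *standard slot*, each lane has one active job of its own type, and no other job is active. By rigidity, every server then carries the pattern $v$. The resulting map from lanes to servers is the *state*. We use two operations, each leading from one standard slot to another.

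**Renewal.** For a set of lanes of equal type, end their jobs and immediately start new ones. Every server carries $v$ before and after. So the new jobs fill exactly the vacated places, and they may do so in any order.

**Test.** A *probe* is a set $X$ of lanes with type vector $r(S)$. We index its lanes by $S$, respecting types. The test of $X$ depends on the case of Lemma 10.

- In case (A), replace the jobs of $X$, one per slot, by jobs of types $b_i$. Then replace these, one per slot, by jobs of types $a_i$. There are always $kg$ active jobs, so each server has exactly $g$, and each new job inherits the server of its predecessor. By (A), the test can be passed if and only if $X$ does *not* lie on a single server.
- In case (B), end the jobs of $X$, run a batch of jobs with type vector $y$ for one slot, and then start new jobs in $X$. If $X$ is spread over several servers, these partition $S$ into proper subsets. By (B), the batch could then be placed only if $y\in Q(S)$, which is false. So the test can be passed if and only if $X$ lies on a single server. This server receives the batch and the new jobs, since all others carry $g$ jobs.

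A passed test leaves the state unchanged and keeps all $k$ servers busy; in case (B) this uses $y\ne0$.

Call position $i$ and the lanes $(p,i)$ *relevant* if type $a_i$ occurs in $r(S)$. We may assume that positions $1$ and $2$ are relevant. Let $\bar v$ be the restriction of $v$ to the types occurring in $r(S)$. A *grouping* is a partition of the relevant lanes into groups $G_1,\dots,G_k$, each with type vector $\bar v$. Every state induces a grouping.

**Lemma 11.** *For every grouping, there is a sequence of $O(k^g)$ tests, called its check, that can be passed if and only if the state induces this grouping.*

*Proof.* Within a set of lanes with type vector $\bar v$, any two lanes are linked by a chain of intersecting probes. Indeed, if $r(S)$ involves one type, any two lanes lie in a common probe because $|S|\ge2$. Otherwise, any two lanes of different types lie in a common probe.

In case (A), test every probe that is not contained in a group. If all tests are passed, every probe on a single server lies in a group. By the linking property, all relevant lanes of a server lie in one group, and by cardinality they form that group.

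In case (B), test every probe contained in one of $G_1,\dots,G_{k-1}$. If all tests are passed, the linking property puts each of these groups on a single server, where it makes up all relevant lanes. So $G_k$ lies on the remaining server.

In both cases, a state inducing the grouping passes all tests. □

### 4.3. The reduction

We reduce from the word problem for products of symmetric groups.

**Theorem 12** (see [6])**.** *Given sets $X_1,\dots,X_q\subseteq[k]$ and a permutation $\pi$ of $[k]$, it is NP-complete to decide whether $\pi=\pi_1\circ\dots\circ\pi_q$ for permutations $\pi_j$ that fix every element outside $X_j$.*

**Lemma 13.** *Let $\mathcal P$ not be tame. From an input of the word problem with $k\ge2$, one can construct in polynomial time an instance $H$ with the following properties:*

*(a) $\ell_t\le k\le N_t$ in every slot, and $\ell_t=k$ in the last slot.*

*(b) $H$ has a steady $k$-schedule if and only if the answer to the word problem is yes.*

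*(c) If $\mathcal P$ is not a quota catalogue, every schedule of $H$ on $k$ servers is steady.*

*Proof.* **Case 1: $\mathcal P$ is not a quota catalogue.** For a permutation $\sigma$, let $\mathcal G_\sigma$ be the grouping with

$$G_p=\{(p,1)\}\cup\{(\sigma(p),i) \mid i\ge2\text{ relevant}\}.$$

The instance $H$ starts with a standard slot and the check of $\mathcal G_{\mathrm{id}}$. For $j=1,\dots,q$, it then renews the lanes $(p,1)$ with $p\in X_j$. It ends with the check of $\mathcal G_\pi$.

After the first check, name the servers so that the relevant lanes $(p,i)$ are on server $p$. Let $\rho(p)$ be the current server of lane $(p,1)$. Renewal $j$ changes $\rho$ into $\rho\circ\pi_j$, where $\pi_j$ can be any permutation fixing the elements outside $X_j$. The last check can be passed exactly if $\rho=\pi$. Since renewals and passed tests keep all servers busy, (b) and (c) follow.

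Each test on its own is passed by some state, so $\ell_t\le k$. Moreover, $N_t\ge(k-1)g\ge k$, and the last slot is standard. This proves (a).

**Case 2: $\mathcal P$ is a quota catalogue with $m\ge2$ and, say, $g_1=1$.** Choose types $a\in B_1$ and $b\in B_2$. We use $k$ lanes of type $a$ and $k$ lanes of type $b$, and begin with a slot in which all of them have an active job. To *pause* some lanes means to end their jobs, leave the lanes empty for one slot, and start new jobs in the following slot.

Two $a$-jobs cannot share a server, and we pause only one $a$-lane at a time. With $k$ servers, each $a$-lane therefore keeps its server. We name the servers after these lanes.

A *sweep* pauses each $a$-lane in turn. All servers stay busy during a sweep if and only if each has a $b$-job. In that case, $b$-lane $p$ is on server $\rho(p)$ for a permutation $\rho$.

To *check* a permutation $\sigma$, first perform a sweep. Then, for every pair $(p,p')$ with $p'\ne\sigma(p)$, pause $b$-lane $p$ and $a$-lane $p'$ together and perform another sweep. Only one $b$-job changes between consecutive sweeps, so $\rho$ stays the same in a steady schedule. The joint pause makes a server idle exactly if $\rho(p)=p'$. Hence the check can be passed steadily if and only if $\rho=\sigma$.

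The instance $H$ first checks the identity. For $j=1,\dots,q$, it then replaces the jobs of the $b$-lanes in $X_j$ simultaneously and performs a sweep. Finally, it checks $\pi$. Property (b) follows as in Case 1. For (a), note that $u_a+u_b\in\mathcal P$, that $N_t\ge2k-2\ge k$, and that the last slot has $k$ jobs of type $a$. □

*Proof of Theorem 2.* Lemmas 4 and 6 settle quota catalogues. For any other catalogue, $H$ can be scheduled on $k$ servers if and only if the answer to the word problem is yes. □

Fire-ups accumulate over time, so repeating $H$ amplifies its hardness.

**Theorem 14.** *Let $\mathcal P$ not be tame, and fix $\gamma,\varepsilon>0$. Then it is NP-hard to approximate $\mathrm{OPT}_\gamma$ within $n^{1-\varepsilon}$. Moreover, there are arbitrarily large instances with $L=\Phi=2$ and $\mathrm{OPT}_\gamma=\Omega(n)$.*

*Proof.* A *round* consists of one slot with exactly $k$ one-slot jobs, followed directly by a copy of $H$. Concatenate $M$ rounds without empty slots. If the answer to the word problem is yes, there is a steady $k$-schedule, so $\mathrm{OPT}_\gamma\le(1+\gamma)k$.

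Suppose that some schedule has no fire-up during a copy of $H$. From the slot preceding this copy to its last slot, the set of busy servers can only shrink. It has at most $k$ elements at the start and at least $k$ at the end. It is therefore constant, and we obtain a steady $k$-schedule of $H$. So if the answer is no, then $\mathrm{OPT}_\gamma\ge\gamma M$.

Let $\nu\ge k$ be the number of jobs in a round. By adding fixed points to the word problem, we may assume $\nu>(1+\gamma)/\gamma$. Choose an integer $c\ge3/\varepsilon$ and $M=\nu^{c-1}$. Then $n=\nu^c$ is polynomial, and

$$\frac{\gamma M}{(1+\gamma)k}>\nu^{c-3}\ge n^{1-\varepsilon}.$$

For the last assertion, fix a no-input with $k=2$ and let $M$ grow. Lemmas 4 and 13(a) give $L=\Phi=2$. □

Every schedule costs between $1+\gamma$ and $(1+\gamma)n$, so the exponent is best possible. The theorem also limits what valid inequalities can achieve. Unless P = NP, no lower bound computable in polynomial time is always within a factor $n^{1-\varepsilon}$ of the optimum, even for $C=2$ and sizes $1,2$.

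**Remark 15.** Enlarging the servers by a fixed factor $\alpha<2$ does not remove the hardness. Choose $C\ge3$ with $2(C-1)>\alpha C$, and use Case 2 of Lemma 13 with sizes $c_a=C-1$ and $c_b=1$. The schedule for a yes-input respects capacity $C$. The argument for a no-input needs only that two $a$-jobs cannot share a server. Hence it is NP-hard to find a schedule for capacity $\alpha C$ whose cost is within $n^{1-\varepsilon}$ of the optimum for capacity $C$.

## 5. Conflicting Objectives and Temporal Decomposition

In the example of [9, Theorem 3], two additional servers save one fire-up. A much stronger conflict occurs for every catalogue that is not tame.

**Theorem 16.** *Let $\mathcal P$ not be tame. For some $k\in\{3,4\}$, there are arbitrarily large instances with the following properties: the minimum number of servers is $k$, every schedule on $k$ servers has $\Omega(n)$ fire-ups, and there is a steady $(k+1)$-schedule.*

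*Proof.* **Case 1: $\mathcal P$ is not a quota catalogue.** Let $k=3$ and use the notation of Sect. 4. A round starts with a standard slot and the check of $\mathcal G_{\mathrm{id}}$. It then renews lane $(1,1)$, and afterwards lane $(2,1)$. In its last slot, only the jobs of $G_2\cup G_3$ remain active. Concatenate $M$ rounds without empty slots, so that $n=\Theta(M)$.

Three servers are necessary and sufficient. With three servers, the check puts each of $G_2$ and $G_3$ on a single server, and renewing a single lane does not change the state. One server is thus idle at the end of each round and must be fired up in the next. Hence $f\ge M$.

With four servers, begin each round with all lanes $(p,i)$ on server $p$, except that lane $(3,1)$ is on server $4$. The check remains feasible because $\mathcal P$ is downward closed and contains all unit vectors. Every lane of $G_3$ has an active job throughout the check; recall that in case (B) the last group is not tested. So all four servers stay busy.

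Put the new job of lane $(1,1)$ on server $3$, and then the new job of lane $(2,1)$ on server $1$. Each receiving server carries $v$ afterwards, and servers $1$ and $2$ retain lanes $(1,2)$ and $(2,2)$ during these steps. In the last slot, servers $1,2,3,4$ carry the lanes $(2,1),(2,2),(3,2),(3,1)$, respectively. The schedule is steady.

**Case 2: $\mathcal P$ is a quota catalogue.** Let $k=4$, and take types $a,b$ as in Lemma 13. There are four $a$-lanes $0,1,2,3$ and $M$ phases of five slots each. In phase $j$, lane $0$ is paused in the second slot and lane $p(j)$ in the fourth, where $p(j)\in\{1,2,3\}$ and $p(j)\equiv j \pmod 3$. For $j=-1,0,\dots,M$, a job $\beta_j$ of type $b$ is active in those of the phases $j,j+1,j+2$ that exist. Thus $n=3M+6$, and the minimum number of servers is four by Lemma 6.

With four servers, every $a$-lane keeps its server. Each of the $2M$ pauses causes a fire-up unless a $b$-job on that server covers it. Suppose that $x$ of the $b$-jobs are on the server of lane $0$. Together they cover at most $\min\{M,3x\}$ pauses, and every other $b$-job covers at most one. The number of covered pauses is at most

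$$\min\{M,3x\}+M+2-x\le\tfrac53M+2.$$

Hence $f\ge M/3-2$.

With five servers, we maintain the following situation at the start of phase $j$. The jobs $\beta_{j-2},\beta_{j-1},\beta_j$ are on distinct servers $U,V,W$, respectively. Lane $0$ is on $U$, lane $p(j)$ is on $W$, and the other two lanes are on the other two servers. This can be arranged for $j=1$.

After their pauses, restart lane $0$ on $V$ and lane $p(j)$ on $U$. Put $\beta_{j+1}$ on the server $W'$ of lane $p(j+1)$. The situation then recurs in phase $j+1$, with $(V,W,W')$ in place of $(U,V,W)$. Each server always carries at most one job of each type, and all five stay busy. □

*Proof of Theorem 1.* Lemma 4 and Theorem 9 give (i)⇒(ii) and the polynomial-time algorithm. Lemma 4 also gives (ii)⇒(iii). The hardness statement is Theorem 14.

Assume (iii), and let $z_i$ and $f_i$ be the minimum numbers of servers and fire-ups for $E_i$. Every schedule of $E_1\oplus E_2$ has at least $\max\{z_1,z_2\}$ servers and at least $f_1+f_2$ fire-ups. Combining simultaneous minimizers attains both bounds, so (iv) holds.

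Finally, suppose that $\mathcal P$ is not tame. Take $E_1$ from Theorem 16, large enough that every schedule on $k$ servers has more than $k+1$ fire-ups. Let $E_2$ consist of one slot with type vector $(k+1)v$, where $v$ is a pattern of maximum cardinality. This instance needs exactly $k+1$ servers.

Let $n_1$ be the number of jobs in $E_1$, and choose $\gamma\le1/n_1$. A schedule of $E_1$ on $k$ servers costs at most $k+1$, so every optimal schedule of $E_1$ uses $k$ servers. Any combination of optimal schedules thus has at least $k+1$ servers and more than $2(k+1)$ fire-ups. Using the steady $(k+1)$-schedule of $E_1$ instead gives $k+1$ servers and exactly $2(k+1)$ fire-ups. Hence (iv) fails. □

**Remark 17.** This failure occurs for arbitrarily small $\gamma$. The decomposition for $\gamma\le1/n$ mentioned in [9, Remark 4] is therefore not valid in the sense of Definition 3. One has to determine the common number of servers first and then minimize the fire-ups of each part under that limit.

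## 6. Conclusions

For fixed catalogues, one condition decides whether the bound $L+\gamma\Phi$ is always exact, whether the two objectives are always compatible, and whether temporal decomposition is valid. Unless P = NP, the same condition separates exact polynomial solvability from inapproximability within $n^{1-\varepsilon}$. Under that assumption, fire-ups turn a tractable problem into an intractable one precisely for the quota catalogues with at least two blocks and some quota equal to one.

Two questions are not settled here. Remark 15 excludes useful guarantees when capacity is enlarged by a factor below two, and it would be interesting to know whether the factor two always suffices to match the original optimum in polynomial time. It also remains to extend the classification to several kinds of servers, each with its own catalogue.
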